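# Semi-tensor product-based one-bit compressed sensing with an unknown link: the minimax error

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-tensor product-based one-bit compressed sensing, one $m\times n$ Gaussian matrix measures each of the $k$ segments of a unit signal. The dither distribution and the flip probability determine a link between a linear measurement and the mean of its bit. For $k=1$, the decoder does not need to know this link. This paper shows that for $k\ge2$ an unknown link has a price, and determines that price. We consider unobserved dithers and odd, monotone, Lipschitz links whose slope is bounded below on $[-1,1]$. For $s$-sparse signals with $2\le k\le s$, $s\ge4$, $n\ge s^3$ and $m\ge ks\log n\log m$, the minimax expected error is, up to constant factors,

$$\eta+\sqrt{\frac{k}{\log m}}\,\big(\eta+m^{-1/3}\big),\qquad \eta=\sqrt{\frac{s\log n}{m}},$$

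whereas a known link permits error $O(\eta)$. A polynomial-time method attains this rate. For $s\le n<s^3$ the formula is correct up to a factor $(\log m)^{3/2}$. A sharp analogue holds for approximately sparse signals when $n$ and $m$ are large enough. Finally, when $m$ is polynomial in $n$, multiplying the rows by fixed gains restores the error $O(\eta)$ without increasing the expected energy of the matrix.

**Keywords:** 1-Bit compressed sensing, Semi-tensor, Dither, Unknown link, Minimax error

## 1 Introduction

One-bit compressed sensing (1-bit CS) recovers a sparse vector from the signs of linear measurements [1]. It requires remarkably little knowledge of the quantizer. Suppose that $A\in\mathbb R^{m\times n}$ is Gaussian with rows $\boldsymbol a_i$, and that the bits satisfy $\mathbb E(y_i\mid A)=\theta(\langle \boldsymbol a_i,\boldsymbol x\rangle)$. Plan and Vershynin [2] showed that a sparse unit vector can be recovered without knowing the link $\theta$, provided that $\mathbb E\,\theta(g)g>0$ for a standard Gaussian $g$. Zhang et al. [3] gave a closed-form estimator with error $O(\sqrt{s\log n/m})$; see also [4]. The reason is that $\mathbb E\,y_i\boldsymbol a_i$ is a multiple of $\boldsymbol x$, and normalization removes the unknown multiple.

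To save storage, Hou and Liu [5] replaced $A\boldsymbol x$ by the semi-tensor product $A\ltimes\boldsymbol x$, which Xie et al. [6] had used in unquantized sensing. The same matrix then measures $k$ interleaved segments of the signal. Hou and Liu leave $\theta$ unspecified in their general model, use the estimator of [3], state the same error bound, and recommend $k\le s$. However, each segment now receives its own multiple, and one normalization cannot remove $k$ of them. Their estimator is in fact biased (Example 1). This raises the question studied here: *can the relative norms of the segments be learned from the bits when the link is unknown, and at what cost?*

Existing methods for recovering norms rely on known thresholds or a known dither distribution [7–9]. The sharp noiseless rates, including the recent results [10, 11], concern dense matrices and a known quantizer. Genzel and Jung [12] allow several unknown nonlinearities, but all of them act on the same unit vector. In statistics, Härdle and Marron [13] estimate a fixed transformation between two smooth regression curves at the parametric rate. In our problem the scale ratios may be arbitrarily small, there are many of them, and the directions must be estimated too. To our knowledge, neither a consistent estimator nor a lower bound specific to this model was available.

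The contributions are as follows. Throughout, $2\le k\le s\le n$ and the link belongs to the class $\Theta$ of Sect. 3.

- We give a polynomial-time method that calibrates every segment against the largest one (Theorem 1).
- We prove that it is minimax optimal up to constants when $n\ge s^3$ and $m\ge ks\log n\log m$, and obtain an analogue for approximately sparse signals (Theorem 2). Two segments already destroy the rate $m^{-1/2}$, and many segments multiply the classical error by $\sqrt{k/\log m}$. Without the condition $n\ge s^3$, the rate for sparse signals is determined up to logarithms (Theorem 3).
- We show that fixed row gains remove both losses when $m$ is polynomial in $n$ (Theorem 4).

Several tools are borrowed. Inverse-density weighting is familiar from binary choice models [14], where the tails of the regressors are known to affect rates [15]. The second-moment calculation for sparse mixtures follows [16], and hiding a sparse component in a nuisance parameter is an idea used in [17]. The leave-one-out argument with two posterior samples is in the style of the cavity method [18].

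Section 2 fixes notation and Sect. 3 states the problem. Section 4 contains the method, the bounds and their proofs, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\boldsymbol e_1$ for the first coordinate vector. The variable $g$ is standard Gaussian, with density $\varphi$ and distribution function $\Phi$. Gaussian smoothing is denoted by $G_\sigma f(z)=\mathbb Ef(z+\sigma g)$. Constants $c,C>0$ depend only on the parameter $\mu$ of Sect. 3, and $\asymp$ means equality up to such constants.

### 2.2 Semi-tensor product and some standard facts

For $A\in\mathbb R^{m\times n}$ and $\boldsymbol x\in\mathbb R^{nk}$, the semi-tensor product is $A\ltimes\boldsymbol x=(A\otimes I_k)\boldsymbol x$. Its entries are the numbers $\langle\boldsymbol a_i,\boldsymbol x^{(l)}\rangle$, where

$$\boldsymbol x^{(l)}=(x_l,x_{k+l},\dots,x_{(n-1)k+l})\in\mathbb R^n,\qquad 1\le l\le k,$$

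is the $l$-th *segment* of $\boldsymbol x$.

We use two facts from [19, Chap. 2]. First, total variation satisfies $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Second, suppose that two priors are supported on sets of signals at distance at least $\Delta$, and that the resulting laws of the data satisfy $\mathrm{TV}\le\frac12$. Then every estimator has worst-case expected error at least $\Delta/8$ (Le Cam's method).

Let $P_f$ be the law of a pair $(\boldsymbol a,y)$ with $\boldsymbol a$ standard Gaussian, $y\in\{\pm1\}$ and $\mathbb E(y\mid\boldsymbol a)=f(\boldsymbol a)$. If $|f_0|\le\frac12$, summing over $y$ gives

$$\int\frac{dP_{f_1}}{dP_{f_0}}\frac{dP_{f_2}}{dP_{f_0}}\,dP_{f_0}=1+\mathbb E\,\frac{(f_1-f_0)(f_2-f_0)}{1-f_0^2}.\tag{1}$$

## 3 Problem description

Let $A$ have independent standard Gaussian entries. As in [5], the bits are

$$y_{il}=\xi_{il}\,\mathrm{sign}\big(\langle\boldsymbol a_i,\boldsymbol x^{(l)}\rangle+\tau_{il}\big).$$

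The dithers $\tau_{il}$ have a symmetric density $f$, and the signs $\xi_{il}$ equal $1$ with probability $p>\frac12$. All these variables are independent. Given $A$, the bits are therefore independent, with

$$\mathbb E(y_{il}\mid A)=\theta\big(\langle\boldsymbol a_i,\boldsymbol x^{(l)}\rangle\big),\qquad\theta(z)=(2p-1)\int_{-z}^zf.\tag{2}$$

The decoder sees $A$ and $\boldsymbol y$, but not the dithers, $f$ or $p$.

Fix $\mu\in(0,\frac1{10}]$. Let $\Theta$ consist of the odd, nondecreasing, 1-Lipschitz functions $\theta:\mathbb R\to[-1,1]$ with $\theta'\ge\mu$ almost everywhere on $[-1,1]$. Each of them arises from some $f$ and $p$. The uniform dither on $(-1,1)$ chosen in [5] is included whenever $2p-1\ge\mu$.

We consider two signal sets, each with its classical rate $\eta$:

$$\mathbb K_s^*=\{\|\boldsymbol x\|=1,\ \|\boldsymbol x\|_0\le s\},\qquad \eta=(s\log n/m)^{1/2},$$

$$\mathbb K_s=\{\|\boldsymbol x\|=1,\ \|\boldsymbol x\|_1\le\sqrt s\},\qquad \eta=(s\log n/m)^{1/4}.$$

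Below, $\mathbb K$ denotes either set, and

$$\mathcal R(\mathbb K)=\inf_{\hat{\boldsymbol x}}\ \sup_{\boldsymbol x\in\mathbb K,\ \theta\in\Theta}\mathbb E\|\hat{\boldsymbol x}-\boldsymbol x\|.$$

We always assume $2\le k\le s\le n$, $s\ge4$ and $m\ge64$.

Gaussian integration by parts gives

$$\boldsymbol v^{(l)}:=\mathbb E\,y_{il}\boldsymbol a_i=\lambda(\|\boldsymbol x^{(l)}\|)\,\boldsymbol x^{(l)},\qquad\lambda(r)=\mathbb E\,\theta'(rg)\in[\mu/2,1]\quad(0<r\le1).\tag{3}$$

A zero segment has $\boldsymbol v^{(l)}=0$, and we set $\lambda(0)=1$.

**Example 1** Take $k=2$, $p=1$, the uniform dither on $(-1,1)$, and segments $0.8\boldsymbol e_1$ and $0.6\boldsymbol e_1$. Then $\lambda(r)=2\Phi(1/r)-1$, so the segments of $\boldsymbol v$ are approximately $0.631\boldsymbol e_1$ and $0.543\boldsymbol e_1$. As $m\to\infty$, the estimator of [5] converges to $\boldsymbol v/\|\boldsymbol v\|$, which is at distance more than $0.06$ from $\boldsymbol x$. Thus [5, Theorem 1] does not hold as stated. Its Lemma 4 applies a result for unit vectors to segments that are not unit vectors.

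If $\theta$ is known, the bias is easy to remove. The function $r\lambda(r)$ has derivative $\mathbb E\,\theta'(rg)g^2\ge\mu/6$ on $(0,1]$, so the map (3) has a Lipschitz inverse. Inverting the estimate of $\boldsymbol v$ in Lemma 1 below gives error $O(\eta)$.

## 4 Main results

### 4.1 The proposed method

Let $I_1$ be the set of the first $\lfloor m/2\rfloor$ rows and $I_2$ the set of the others.

**Step 1 (directions).** Compute $\bar{\boldsymbol v}^{(l)}=|I_1|^{-1}\sum_{i\in I_1}y_{il}\boldsymbol a_i$. For $\mathbb K_s^*$, obtain $\hat{\boldsymbol v}$ by keeping the $s$ entries of $\bar{\boldsymbol v}$ of largest magnitude. For $\mathbb K_s$, obtain it by projecting $\bar{\boldsymbol v}$ onto the $\ell_1$-ball of radius $\sqrt s$. If $\hat{\boldsymbol v}=0$, return any unit vector. Otherwise write $\hat{\boldsymbol v}^{(l)}=b_l\boldsymbol u_l$ with $b_l\ge0$ and $\|\boldsymbol u_l\|=1$. Let $*$ be an index maximizing $b_l$, and put $\beta_l=b_l/b_*$.

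**Step 2 (probes).** Let $\psi(z)=\frac{105}{16}z(1-z^2)_+^2$, so that $\int z\psi(z)\,dz=1$. For $t>0$ define

$$S_l(t)=\frac1{|I_2|}\sum_{i\in I_2}y_{il}\,\frac{\psi(z_{il}/t)}{t\,\varphi(z_{il})},\qquad z_{il}=\langle\boldsymbol a_i,\boldsymbol u_l\rangle.\tag{4}$$

**Step 3 (calibration).** Put $B=6/\mu$ and $T=\sqrt{(\log m)/2}$. If $b_l=0$, set $\hat q_l=0$. Otherwise set

$$t_l=\min\Big\{T,\frac1{B\beta_l}\Big\},\qquad\hat q_l\in\operatorname*{arg\,min}_{\beta_l/B\le q\le B\beta_l}\big|S_*(qt_l)-S_l(t_l)\big|.$$

Let $\tilde{\boldsymbol x}^{(l)}=\hat q_l\boldsymbol u_l$ and return $\hat{\boldsymbol x}=\tilde{\boldsymbol x}/\|\tilde{\boldsymbol x}\|$.

The statistic $S_l(t)$ estimates $F(t\|\boldsymbol x^{(l)}\|)$, where

$$F(r)=\int\theta(rz)\psi(z)\,dz$$

is unknown but common to all segments. Step 3 therefore estimates ratios of norms. Small segments are probed in the Gaussian tail, at scale $T$, which divides the calibration error by $T$.

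### 4.2 Theoretical guarantee

Define

$$\varepsilon_l=\|\hat{\boldsymbol v}^{(l)}-\boldsymbol v^{(l)}\|,\quad\varepsilon=\|\hat{\boldsymbol v}-\boldsymbol v\|,\quad\rho_l=\langle\boldsymbol x^{(l)},\boldsymbol u_l\rangle,\quad\sigma_l=\|\boldsymbol x^{(l)}-\rho_l\boldsymbol u_l\|.$$

Call $l$ *reliable* if $b_l>2\varepsilon_l$.

**Lemma 1** *We have $\mathbb E\varepsilon^2\le C\eta^2$ and $\sigma_l\le2\varepsilon_l/\mu$. If $l$ is reliable, then $b_l/2\le\rho_l\le3b_l/\mu$. Otherwise $\|\boldsymbol x^{(l)}\|\le6\varepsilon_l/\mu$.*

*Proof* Let $W=\|\bar{\boldsymbol v}-\boldsymbol v\|_\infty$. Each coordinate of $\bar{\boldsymbol v}-\boldsymbol v$ is an average of independent centered sub-Gaussian variables. Since $k\le n$, this gives $\mathbb EW^2\le C\log n/m$.

For $\mathbb K_s^*$, each retained entry has error at most $W$. If a nonzero entry of $\boldsymbol v$ is discarded, then an entry outside the support is retained, so the discarded entry has magnitude at most $2W$. Hence $\varepsilon^2\le5sW^2$. For $\mathbb K_s$, the ball contains $\boldsymbol v$, so $\varepsilon^2\le\langle\bar{\boldsymbol v}-\boldsymbol v,\hat{\boldsymbol v}-\boldsymbol v\rangle\le2\sqrt s\,W$. This proves the first claim.

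With $\lambda_l=\lambda(\|\boldsymbol x^{(l)}\|)\in[\mu/2,1]$, we have $\varepsilon_l^2=(\lambda_l\rho_l-b_l)^2+\lambda_l^2\sigma_l^2$ and $\lambda_l\|\boldsymbol x^{(l)}\|\le b_l+\varepsilon_l$. The other claims follow. □

**Lemma 2** *The function $F$ satisfies $F(0)=0$ and*

$$\mu(r-r')\le F(r)-F(r')\le r-r'\qquad(0\le r'\le r\le1).\tag{5}$$

*Let $S(t)$ be the statistic (4), formed with a fixed unit vector $\boldsymbol u$ from $M$ independent measurements of a vector $\boldsymbol z\in\mathbb R^n$. Put $\rho=\langle\boldsymbol z,\boldsymbol u\rangle$ and $\sigma=\|\boldsymbol z-\rho\boldsymbol u\|$. If $\rho>0$, then for $t>0$ and $0<t_0\le1$,*

$$|\mathbb ES(t)-F(\rho t)|\le C\min\Big\{\sigma,\frac{\sigma^2}{\rho t}\Big\},\tag{6}$$

$$\operatorname{Var}S(t)\le\frac{Ce^{t^2/2}}{Mt},\qquad\mathbb E\sup_{t_0\le t\le1}|S(t)-\mathbb ES(t)|^2\le\frac C{Mt_0}.\tag{7}$$

*Proof* The function $z\psi(z)$ is a probability density on $[-1,1]$, which gives (5).

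Put $r=\rho t$. Then $\mathbb ES(t)=\int G_\sigma\theta(rz)\psi(z)\,dz$, and $|G_\sigma\theta-\theta|\le\sigma$ gives the first bound in (6). Let $\Psi(z)=\int_z^\infty\psi$, which is compactly supported and of class $C^2$. Moving the convolution onto $\psi$ and integrating by parts yields

$$\mathbb ES(t)-F(r)=r\int\theta'(rz)\,\big(G_{\sigma/r}\Psi-\Psi\big)(z)\,dz.$$

Taylor's formula gives $\|G_{\sigma/r}\Psi-\Psi\|_{L^1}\le\sigma^2\|\Psi''\|_{L^1}/(2r^2)$. This proves the second bound.

A summand of $S(t)$ has second moment at most $Ct^{-2}\int_{-t}^t\varphi^{-1}\le Ce^{t^2/2}/t$. For $t\le1$, its derivative in $t$ has second moment at most $Ct^{-3}$. With $D=S-\mathbb ES$, we have

$$\sup_{t_0\le t\le1}|D(t)|\le|D(1)|+\int_{t_0}^1|D'(t)|\,dt.$$

Minkowski's inequality now gives (7). □

**Theorem 1** *For every $\boldsymbol x\in\mathbb K$ and $\theta\in\Theta$, the proposed method satisfies*

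$$\mathbb E\|\hat{\boldsymbol x}-\boldsymbol x\|\le C\Big(\eta+\sqrt{\frac k{\log m}}\,\big(\eta+m^{-1/3}\big)+k\eta^2\Big).$$

*Proof* Condition on the rows and bits indexed by $I_1$, and let $\|\cdot\|_{L^2}$ be the conditional $L^2$ norm. By Lemma 1, it suffices to bound the conditional expected error by

$$C\Big(\varepsilon+\frac{\sqrt k}T\big(\varepsilon+m^{-1/3}\big)+k\varepsilon^2\Big).\tag{8}$$

The error never exceeds $2$, so we may assume $\varepsilon\le\mu/(8\sqrt k)$. Since $\|\boldsymbol v\|\ge\mu/2$, we then have $b_*\ge3\mu/(8\sqrt k)\ge3\varepsilon$. Hence $*$ is reliable and $\rho_*\ge c/\sqrt k$. We compare $\rho_*\tilde{\boldsymbol x}$ with $\boldsymbol x$, one segment at a time.

If $l$ is not reliable, then $\|\boldsymbol x^{(l)}\|\le C\varepsilon_l$ and $\rho_*\hat q_l\le3Bb_l/\mu\le C\varepsilon_l$. Its error is at most $C\varepsilon_l$.

If $l$ is reliable, put $q_l=\rho_l/\rho_*$. By Lemma 1, $q_l$ lies in the search interval of Step 3. The error of the segment is at most $\sigma_l+\delta_l$, where $\delta_l=\rho_*|\hat q_l-q_l|$. Put $\nu_l=\beta_lt_l$. For $q$ in the search interval, $qt_l\in[\nu_l/B,1]$. Define

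$$\Delta_l=|S_l(t_l)-F(\rho_lt_l)|,\qquad\Delta_l^*=\sup_{\nu_l/B\le t\le1}|S_*(t)-F(\rho_*t)|.$$

By (5) and the minimizing property of $\hat q_l$,

$$\mu t_l\delta_l\le|F(\rho_*\hat q_lt_l)-F(\rho_lt_l)|\le2\Delta_l+2\Delta_l^*.\tag{9}$$

Since $1/B\le t_l\le T$ and $e^{T^2/4}=m^{1/8}$, Lemma 2 gives

$$\|\Delta_l\|_{L^2}\le C(\varepsilon_l+m^{-3/8}),\qquad\|\Delta_l^*\|_{L^2}\le C\Big(\min\Big\{\varepsilon,\frac{\varepsilon^2}{\rho_*\nu_l}\Big\}+\frac1{\sqrt{m\nu_l}}\Big).$$

There are three cases.

(1) Suppose $t_l<T$. Then $\nu_l=1/B$ and $1/t_l=B\beta_l\le B^2\rho_l/\rho_*$. So (9) gives

$$\|\delta_l\|_{L^2}\le C\big(\varepsilon_l+m^{-3/8}+k\varepsilon^2\rho_l\big).$$

(2) Suppose $t_l=T$ and $\nu_l\ge m^{-1/3}$. Then (9) gives

$$\|\delta_l\|_{L^2}\le C\big(\varepsilon_l+m^{-3/8}+(\varepsilon+m^{-1/3})/T\big).$$

(3) Suppose $t_l=T$ and $\nu_l<m^{-1/3}$. The length of the search interval gives $\delta_l\le B\beta_l\le Bm^{-1/3}/T$.

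Now sum the squares, using $\sum_l\rho_l^2\le1$ and $m^{-3/8}\le Cm^{-1/3}/T$. This bounds the conditional $L^2$ norm of $\|\rho_*\tilde{\boldsymbol x}-\boldsymbol x\|$ by (8). Finally, $\|\hat{\boldsymbol x}-\boldsymbol x\|\le2\|\rho_*\tilde{\boldsymbol x}-\boldsymbol x\|$. □

**Remark 1** Restricting Step 3 to a grid of mesh $1/m$ adds at most $t_l/m$ to the right side of (9), which does not affect the theorem. The method therefore runs in polynomial time.

### 4.3 Lower bounds

Call a link *admissible* if it is odd, nondecreasing, $\frac12$-Lipschitz, bounded by $\frac12$, and has slope at least $\frac1{10}$ on $[-\frac32,\frac32]$. If $\theta$ is admissible and $1\le\|\boldsymbol x\|\le\frac32$, then $\theta(\|\boldsymbol x\|\,\cdot)\in\Theta$. This rescaled link and the signal $\boldsymbol x/\|\boldsymbol x\|$ produce the same data as $\theta$ and $\boldsymbol x$. We may therefore work with unnormalized signals.

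The basic admissible link is

$$\bar\theta(z)=\tfrac14\max\{-2,\min\{z,2\}\}.$$

Fix a smooth, odd, 1-Lipschitz function $\zeta$, supported in $[-1,1]$, with $\zeta(z)=z$ for $|z|\le\frac14$. Put $\zeta_h(z)=h\zeta(z/h)$.

The next lemma shows that any uncertainty about the slope of the link at the origin affects all small segments at once.

**Lemma 3** *Let $\theta_0,\theta_1$ be admissible, $1<\alpha\le\frac54$ and $h>0$, and suppose that*

$$\theta_1(z)=\theta_0(\alpha z)\qquad(|z|\le h/4).\tag{10}$$

*Put $k'=\lfloor k/2\rfloor$ and $\delta=\min\{h/(8\sqrt{\log m}),\,1/(2\sqrt{k'})\}$. Let $\boldsymbol w_0,\boldsymbol w_1$ be random vectors orthogonal to $\boldsymbol e_1$, of norm at most $\frac14$, whose supports are at distance $\Delta\ge0$. Define signals by their segments:*

$$\boldsymbol X_0=(\boldsymbol e_1+\boldsymbol w_0,\underbrace{\alpha\delta\boldsymbol e_1,\dots,\alpha\delta\boldsymbol e_1}_{k'},0,\dots,0),\qquad\boldsymbol X_1=(\boldsymbol e_1+\boldsymbol w_1,\underbrace{\delta\boldsymbol e_1,\dots,\delta\boldsymbol e_1}_{k'},0,\dots,0).$$

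*Assume that their normalizations lie in $\mathbb K$. Assume also that the laws of $(A,(y_{i1})_{i\le m})$ under $(\theta_0,\boldsymbol X_0)$ and $(\theta_1,\boldsymbol X_1)$ satisfy $\mathrm{TV}\le\frac14$. Then*

$$\mathcal R(\mathbb K)\ge c\Big(\Delta+(\alpha-1)\min\big\{h\sqrt{k/\log m},\,1\big\}\Big).$$

*Proof* Both signals have norm in $[1,\frac32]$. With probability at least $1-2/m$, the first column of $A$ satisfies $|a_{i1}|\le2\sqrt{\log m}$ for all $i$. On this event, (10) shows that the bits of segments $2,\dots,k$ have the same conditional law under both hypotheses. The laws of the full data therefore satisfy $\mathrm{TV}\le\frac14+\frac2m\le\frac12$.

Next, $\|\boldsymbol X_0-\boldsymbol X_1\|^2\ge\Delta^2+(\alpha-1)^2k'\delta^2$. Each $\boldsymbol X_j$ is obtained from its normalization by dividing by the first coordinate. This operation is 4-Lipschitz on unit vectors whose first coordinate is at least $\frac23$. Thus normalization reduces the distance by a factor of at most $4$, and Le Cam's method applies. □

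First we hide a change of slope in a window that contains too few samples.

**Lemma 4** $\mathcal R(\mathbb K)\ge c\min\{\sqrt{k/\log m}\;m^{-1/3},\,1\}$.

*Proof* Take $h=m^{-1/3}$, $\theta_0=\bar\theta$, $\theta_1=\bar\theta+\zeta_h/16$ and $\boldsymbol w_0=\boldsymbol w_1=0$. The links are admissible and satisfy (10) with $\alpha=\frac54$. The signals are $s$-sparse, and $\mathbb K_s^*\subset\mathbb K_s$. By (1), one measurement of the first segment has

$$\chi^2\le\tfrac43(h/16)^2\,\mathbb P(|g|\le h)\le h^3/100.$$

Thus $m$ measurements have $\chi^2\le e^{1/100}-1$, and Lemma 3 applies. □

Next we use the fact that an undetectable component of the large segment acts as an extra Gaussian dither. This requires a link that agrees exactly, near the origin, with a dilation of its own smoothing.

**Lemma 5** *For $0<\sigma\le\frac14$, there is an admissible $\theta_1$ such that $\theta_0=G_\sigma\theta_1$ is admissible and (10) holds with $\alpha=\frac54$ and $h=\sigma/2$.*

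*Proof* Consider the Banach space of odd Lipschitz functions supported in $[-h,h]$, normed by the Lipschitz constant. For $\omega$ in this space, put

$$H_\omega(z)=G_\sigma(\bar\theta+\omega)(5z/4)-z/4,\qquad\mathcal T\omega=H_\omega\circ\zeta_h.$$

The map $\mathcal T$ is affine and preserves the space. Moreover, $\operatorname{Lip}(\mathcal T\omega)\le\sup_{|z|\le h}|H_\omega'(z)|$.

For $|z|\le\frac32$ we have $\mathbb P(|z+\sigma g|\le2)\ge0.95$. Hence $(G_\sigma\bar\theta)'(z)\in[0.95/4,\,1/4]$, and $\operatorname{Lip}(\mathcal T0)\le\frac1{16}$. The linear part of $\mathcal T$ has norm at most

$$\frac54\cdot\frac{2h}{\sigma\sqrt{2\pi}}<\frac12.$$

So $\mathcal T$ has a fixed point $\omega$ with $\operatorname{Lip}(\omega)\le\frac18$.

Let $\theta_1=\bar\theta+\omega$. Its slope lies in $[\frac18,\frac38]$ on $[-2,2]$ and vanishes elsewhere. Consequently $\theta_0'\ge0.95/8$ on $[-\frac32,\frac32]$, and both links are admissible. For $|z|\le h/4$, the fixed-point equation reads $\theta_1(z)=z/4+H_\omega(z)=\theta_0(5z/4)$. □

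We can now determine the minimax error.

**Theorem 2** *Assume $k\eta^2\log m\le1$. Assume also that $n\ge s^3$ if $\mathbb K=\mathbb K_s^*$, and that $n\ge(sm)^{3/2}$ if $\mathbb K=\mathbb K_s$. Then*

$$\mathcal R(\mathbb K)\asymp\eta+\sqrt{\frac k{\log m}}\,\big(\eta+m^{-1/3}\big).\tag{11}$$

*Proof* The first assumption gives $k\eta^2\le\eta\sqrt{k/\log m}$, so the upper bound is Theorem 1. It also gives $k\le\sqrt m$, so Lemma 4 supplies the term containing $m^{-1/3}$. It remains to obtain the terms containing $\eta$. Note that $\eta^2\le\frac18$.

Choose $d=\lceil s/4\rceil$ for $\mathbb K_s^*$ and $d=\lfloor s/(5\eta^2)\rfloor$ for $\mathbb K_s$, and put

$$\sigma^2=\frac{d\log n}{3m}.$$

In both cases $1\le d\le0.4\,n^{1/3}$, $\sigma\asymp\eta$ and $\sigma\le\frac14$. Take the links of Lemma 5. Let $\boldsymbol w_0=0$ and $\boldsymbol w_1=\sigma d^{-1/2}\mathbf 1_V$, where $V$ is a uniformly random $d$-element subset of $\{2,\dots,n\}$.

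For $\mathbb K_s^*$, the signals of Lemma 3 have at most $1+k'+d\le s$ nonzero entries. For $\mathbb K_s$, we have $\sigma\sqrt d\le0.12\sqrt s$, $k'\delta\le0.36\sqrt s$ and $1\le0.5\sqrt s$, so both signals have $\ell_1$-norm at most $\sqrt s$. Their normalizations therefore lie in $\mathbb K$.

We now bound the total variation for the first segment. For a Gaussian row $\boldsymbol a$ with first entry $a_1$, let

$$D_V(\boldsymbol a)=\theta_1\big(a_1+\sigma d^{-1/2}\langle\boldsymbol a,\mathbf 1_V\rangle\big)-\theta_0(a_1).$$

Since $\theta_0=G_\sigma\theta_1$, we have $\mathbb E(D_V\mid a_1)=0$. Given $a_1$, the variables $D_V$ and $D_{V'}$ are the same function of two standard Gaussians with correlation $\varrho=|V\cap V'|/d$. Let $c_j$ be the coefficients of this function in the orthonormal Hermite basis. The Gaussian Poincaré inequality gives

$$0\le\mathbb E(D_VD_{V'}\mid a_1)=\sum_{j\ge1}c_j^2\varrho^j\le\varrho\operatorname{Var}(D_V\mid a_1)\le\varrho\sigma^2/4.$$

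Let $V'$ be an independent copy of $V$. By (1), the mixture over $V$ satisfies

$$1+\chi^2\le\mathbb E(1+\varrho\sigma^2)^m\le\mathbb E\,n^{|V\cap V'|/3}.$$

A fixed $j$-element set lies in $V'$ with probability at most $(d/(n-1))^j$. Expanding over the subsets of $V$ gives

$$1+\chi^2\le\Big(1+\frac{d\,n^{1/3}}{n-1}\Big)^d\le\exp\Big(\frac{d^2n^{1/3}}{n-1}\Big)\le e^{0.17}.$$

Hence $\mathrm{TV}\le\frac14$. Lemma 3, with $\Delta=\sigma$ and $h=\sigma/2$, yields $\mathcal R(\mathbb K)\ge c(\eta+\eta\sqrt{k/\log m})$. □

For smaller $n$, the extra component may be detectable even though it cannot be estimated. A different argument then recovers the factor $\sqrt k$, up to logarithms.

**Theorem 3** *If $m\ge ks\log n\log m$, then for every $n\ge s$,*

$$\mathcal R(\mathbb K_s^*)\ge c\sqrt{\frac k{\log m}}\Big(m^{-1/3}+\sqrt{\frac s{m\log m}}\Big).$$

*Consequently, for $s\le n<s^3$, formula (11) for $\mathbb K_s^*$ is correct up to a factor $C(\log m)^{3/2}$.*

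*Proof* Let $d=\lceil s/4\rceil$. If $d<96\log m$, then Lemma 4 already gives the bound. Otherwise put

$$\sigma^2=\frac d{16m},\qquad q=\Big\lceil\frac32\log m\Big\rceil,\qquad h=\frac\sigma{16\sqrt q}.$$

The assumption on $m$ gives $\sigma\le\frac14$ and $\sigma^2q\le1$. Define

$$\omega(z)=\frac1{16}\binom{2q}q^{-1}\sum_{|j|\le q}(-1)^j\binom{2q}{q+j}\zeta_h(z-2jh).$$

The summands have supports with disjoint interiors. Thus $\omega$ is odd, $\frac1{16}$-Lipschitz, supported in $[-1,1]$, and equal to $z/16$ for $|z|\le h/4$. The links $\theta_t=\bar\theta+t\omega$, $0\le t\le1$, are admissible, and $\theta_0,\theta_1$ satisfy (10) with $\alpha=\frac54$.

Up to a factor of modulus at most one, $\omega$ is a finite difference of $\zeta_h$ of order $2q$ and step $2h$. Since $\|\varphi^{(2q)}\|_{L^1}\le\sqrt{(2q)!}$, every $\kappa\ge\sigma/2$ satisfies

$$\|G_\kappa\omega\|_\infty\le(2h/\kappa)^{2q}\sqrt{(2q)!}\le8^{-q}\le m^{-3}.\tag{12}$$

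Under both hypotheses, let the first segment be $\boldsymbol U=\boldsymbol e_1+\boldsymbol w$. Here $\boldsymbol w$ has independent uniform entries $\pm\sigma/\sqrt d$ in positions $2,\dots,d+1$, and zeros elsewhere. The signals of Lemma 3 are then $s$-sparse. Under the link $\theta_t$, the data of the first segment have density

$$p_t=\mathbb E_{\boldsymbol U}\prod_{i=1}^m\big(1+y_{i1}\theta_t(\langle\boldsymbol a_i,\boldsymbol U\rangle)\big)$$

with respect to Gaussian rows and uniform signs.

Let $\mathcal D$ denote the first $m-1$ observations. Let $\boldsymbol U'$ be a sample from the posterior given $\mathcal D$, conditionally independent of $\boldsymbol U$, and let $\boldsymbol a$ be a fresh Gaussian row. Differentiating the product and applying the Cauchy–Schwarz inequality gives

$$\|\partial_tp_t\|_{L^1}\le m\,\mathbb E\big|\mathbb E[\omega(\langle\boldsymbol a,\boldsymbol U\rangle)\mid\mathcal D,\boldsymbol a]\big|\le m\big(\mathbb E\,\omega(\langle\boldsymbol a,\boldsymbol U\rangle)\,\omega(\langle\boldsymbol a,\boldsymbol U'\rangle)\big)^{1/2}.\tag{13}$$

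Suppose first that $\|\boldsymbol U-\boldsymbol U'\|\ge\sigma$. Both vectors have first coordinate $1$ and $\|\boldsymbol w\|\le1$, so $\boldsymbol U'$ is at distance at least $\sigma/2$ from the line through $\boldsymbol U$. Conditioning on $\langle\boldsymbol a,\boldsymbol U\rangle$ and using (12), the expectation over $\boldsymbol a$ in (13) is at most $m^{-3}$.

To bound the probability of the opposite event, consider an auxiliary law. Under it, $\mathcal D$ is generated from $\boldsymbol e_1$, independently of $\boldsymbol U$, and $\boldsymbol U'$ is drawn from $\mathcal D$ by the same rule as before. The event $\|\boldsymbol U-\boldsymbol U'\|<\sigma$ requires the two sign vectors to have inner product greater than $d/2$. By Hoeffding's inequality, its auxiliary probability is at most $e^{-d/8}$.

By (1), the density of the true law with respect to the auxiliary law has second moment at most $e^{m\sigma^2}=e^{d/16}$. The Cauchy–Schwarz inequality therefore bounds the true probability by $e^{-d/32}\le m^{-3}$.

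Since $\|\omega\|_\infty\le1$, (13) gives $\|\partial_tp_t\|_{L^1}\le\sqrt{2/m}$. Integrating over $t$ yields $\mathrm{TV}\le\frac14$. Lemma 3, with $h\asymp\sqrt{s/(m\log m)}$, and Lemma 4 now prove the lower bound. The last assertion follows from Theorem 1, because $n<s^3$ implies $\log n\le3\log m$. □

**Remark 2** Under the assumptions of Theorem 2, the classical rate $\eta$ is attainable on $\mathbb K_s^*$ exactly when

$$k=O(\log m)\quad\text{and}\quad k\,m^{1/3}=O(s\log n\log m).$$

On $\mathbb K_s$ it is attainable exactly when $k=O(\log m)$. The largest value $k=s$ recommended in [5] increases the error by a factor of order at least $\sqrt{s/\log m}$. All links used in the lower bounds tend to $\frac12$ at infinity, so these bounds hold even if $p=\frac34$ is known.

**Remark 3** No finite degree of smoothness restores the rate $m^{-1/2}$. Fix an integer $\gamma\ge1$. In Lemma 4, let $\theta_0$ be a smooth admissible link equal to $z/4$ on $[-\frac32,\frac32]$, and take

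$$h=m^{-1/(2\gamma+1)},\qquad\theta_1=\theta_0+h^{\gamma-1}\zeta_h/16,\qquad\alpha=1+h^{\gamma-1}/4.$$

The first $\gamma$ derivatives of the links are bounded independently of $m$, and one measurement has $\chi^2\le h^{2\gamma+1}/100$. The same proof gives error at least $c\,m^{-\gamma/(2\gamma+1)}/\sqrt{\log m}$, already for $k=2$.

### 4.4 Discussion on row gains

The lower bounds exploit the fact that a small segment meets the link only near the origin. Amplifying a few rows removes this obstruction and requires no additional random entries.

**Theorem 4** *There is a deterministic diagonal matrix $\Lambda$, depending only on $m$ and satisfying $\sum_i\Lambda_{ii}^2\le m$, with the following property. When $A$ is replaced by $\Lambda A$ in (2), there is an estimator such that, for all $\boldsymbol x\in\mathbb K$ and $\theta\in\Theta$,*

$$\mathbb E\|\hat{\boldsymbol x}-\boldsymbol x\|\le C\Big(\eta+\sqrt{\frac{k\log m}m}\Big).$$

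*In particular, the error is $O(\eta)$ when $m$ is at most a fixed power of $n$.*

*Proof* Give gain $1$ to the rows in $I_1$. Put $J=\lceil\log_2m\rceil$. For each $j\ge0$, give gain $2^j$ to $m_j=\lfloor m/(2J4^j)\rfloor$ rows of $I_2$. All other rows receive gain $0$. At most $J$ of the $m_j$ are nonzero, so $\sum_i\Lambda_{ii}^2\le m$.

Perform Step 1. For $b_l>0$, let $j=j(l)$ be the largest nonnegative integer with $2^jb_l\le\mu/3$, or let $j=0$ if there is none. In either case $2^jb_l>\mu/6$.

If $b_l=0$ or $m_j=0$, put $\tilde{\boldsymbol x}^{(l)}=0$. Otherwise form $S_l$ as in (4) from the $m_j$ rows of gain $2^j$, computing $z_{il}$ with the unscaled rows. These are measurements of $2^j\boldsymbol x^{(l)}$. With $c_0=\mu^2/12$, set

$$\hat t_l\in\operatorname*{arg\,min}_{c_0\le t\le1}|S_l(t)-c_0|,\qquad\tilde{\boldsymbol x}^{(l)}=\frac{\boldsymbol u_l}{2^j\hat t_l}.$$

Return the normalization of $\tilde{\boldsymbol x}$, or any unit vector if $\tilde{\boldsymbol x}=0$.

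By (5), there is a unique $r\in[c_0,\mu/12]$ with $F(r)=c_0$. Condition on Step 1 and compare $r\tilde{\boldsymbol x}$ with $\boldsymbol x$. For an unreliable $l$, both $\|\boldsymbol x^{(l)}\|$ and $r\|\tilde{\boldsymbol x}^{(l)}\|\le Cb_l$ are at most $C\varepsilon_l$.

For a reliable $l$, Lemma 1 and the choice of $j$ give $\mu/12\le2^j\rho_l\le1$. If $m_j=0$, then $\rho_l\le2^{-j}\le\sqrt{2J/m}$, so the error is at most $\sigma_l+\sqrt{2J/m}$.

If $m_j\ge1$, then $t_l^\circ=r/(2^j\rho_l)$ lies in $[c_0,1]$. By (5),

$$|\hat t_l-t_l^\circ|\le C\sup_{c_0\le t\le1}|S_l(t)-F(2^j\rho_lt)|.$$

By Lemma 2, the right side has conditional $L^2$ norm at most

$$C(2^j\sigma_l+m_j^{-1/2})\le C\,2^j\big(\varepsilon_l+\sqrt{J/m}\big).$$

The error of the segment is at most $\sigma_l+C2^{-j}|\hat t_l-t_l^\circ|$. In every case, therefore, its $L^2$ norm is at most $C(\varepsilon_l+\sqrt{J/m})$. Summing the squares, normalizing and applying Lemma 1 proves the bound. The last assertion follows from $k\le s$. □

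## 5 Conclusion

With a dense Gaussian matrix, a link in $\Theta$ need not be known. With a semi-tensor product, the decoder must learn the link near the origin in order to compare large and small segments. Few samples fall there, and uncertainty about the direction of the large segment blurs them. Formula (11) gives the exact order of the resulting error under the assumptions of Theorem 2, and Theorem 4 shows how fixed row gains avoid the loss.

The guarantees concern the expected error for each fixed signal, and no numerical experiments are reported. The exact logarithmic factors remain open for $n<s^3$ and for $k\eta^2\log m>1$. For smoother links we have proved only the lower bound of Remark 3.
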